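# On the Brouwer Degree of Continuous Reformulations of Shared-Constraint Nash Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Nash game with a closed convex shared constraint and smooth player-convex objectives, every variational equilibrium (VE) is a generalized Nash equilibrium (GNE). Kulkarni and Shanbhag proved that two particular maps, which vanish at the GNEs and at the VEs respectively, have equal Brouwer degree. We describe the degree of *every* continuous system of equations that characterizes the GNEs of a game and of its linear perturbations, provided its auxiliary variables are locally bounded.

On any finite list of isolated compact sets of GNEs, this degree is an integer combination of the degrees of variational inequalities posed on *traps*, the faces of the constraint that no player can leave unilaterally. Away from proper traps it is a fixed integer multiple of the degree of the VE. For a compact constraint with nonempty interior and a continuous constraint map, all such degrees are multiples of the VE degree, in all games, if and only if any two feasible profiles are joined by finitely many unilateral moves. Both degree theorems of Kulkarni and Shanbhag follow, and their primal and primal-dual degrees are shown to coincide.

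## 1 Introduction

We study $N$-player games in which a single constraint restricts the joint choice of the players [16, 6]. Player $i$ chooses $x_i\in\mathbb R^{m_i}$. Put $m=\sum_i m_i$, write $x=(x_1,\dots,x_N)$, and let $(y_i,x^{-i})$ be the profile obtained from $x$ by replacing $x_i$ with $y_i$. Given the shared constraint $C\subseteq\mathbb R^m$, player $i$ minimizes $\varphi_i(\cdot\,,x^{-i})$ over $K_i(x^{-i})$, where

$$K_i(x^{-i}):=\{y_i\mid (y_i,x^{-i})\in C\},\qquad K(x):=\prod_{i=1}^N K_i(x^{-i}).$$

Let $F:=(\nabla_{x_1}\varphi_1,\dots,\nabla_{x_N}\varphi_N)$.

**Definition 1.1 (GNE and VE)** *A profile $x\in C$ is a generalized Nash equilibrium if each $x_i$ solves the problem of player $i$. It is a variational equilibrium if it solves $\mathrm{VI}(C,F)$, that is, $F(x)^T(y-x)\ge0$ for all $y\in C$.*

Every VE is a GNE [5]. Kulkarni and Shanbhag [11] asked when the existence of a GNE guarantees that of a VE, which makes the VE a *refinement* of the GNE. Their answer rests on two theorems, both stated for $C$ with nonempty interior.

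- The primal theorem [11, Theorem 8] concerns a bounded open set $\Omega$ such that $\bar\Omega\subseteq\operatorname{dom}K$, $K$ is continuous on $\bar\Omega$, and $\partial\Omega$ contains no GNE. It says that $x-\Pi_{K(x)}(x-F(x))$ and $x-\Pi_C(x-F(x))$ have the same Brouwer degree on $\Omega$. Here $\Pi$ denotes Euclidean projection.
- The primal-dual theorem [11, Theorem 16] gives the same equality for two maps built from the Karush-Kuhn-Tucker (KKT) conditions.

Each theorem compares two specific maps through a homotopy designed for them, and the two comparisons are left unrelated in [11]. The primal theorem also excludes all equilibria on the boundary of $\operatorname{dom}K$. When $C\subseteq\mathbb R^m_+$, these include every equilibrium with a zero coordinate.

GNEs can be written as the solutions of many other equations, such as the fixed point equations of iterative schemes. Our goal is to decide whether the equality of degrees belongs to the chosen equations or to the game. In particular, does a nonzero degree of *any* equation for the GNE imply that a VE exists? The following example shows what can go wrong.

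**Example 1. A face that no player can leave:** Let $C=\{x\in\mathbb R^2\mid x_2\le x_1\le 2x_2\}$, the set of [11, Example 7]. Since $K(0)=\{0\}$, the origin is a GNE whatever the objectives are. For $\varphi_i=-x_i$, a GNE must satisfy $x_1=2x_2$ and $x_2=x_1$, so the origin is the only one. It is not a VE. Yet Section 4 gives an exact equation for the GNEs of this game that has degree one. □

We show that such faces, which we call *traps*, are the only obstruction. We consider continuous systems of equations that characterize the GNEs of the game and of all its linear perturbations. Auxiliary variables such as multipliers are allowed if they are locally bounded at solutions. Degrees are taken over open sets in which the GNEs form a compact set. Under Assumption 1 below, our contributions are as follows.

1. On any finite list of perturbations and open sets, the degree of such a system is an integer combination of the degrees of the variational inequalities on the traps. For polyhedral $C$ one combination serves throughout, and every combination occurs (Theorem 6 and Proposition 9).
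2. If no GNE in the open set lies in a proper trap, the degree is $\kappa$ times the VE degree, where the integer $\kappa$ depends only on the system. A nonzero degree then yields a VE. No constraint qualification and no condition on $\operatorname{dom}K$ is imposed (Theorem 6 and Corollary 7).
3. Suppose $C$ is compact with nonempty interior and $K$ is continuous on $C$. Then proportionality holds for all games and all systems if and only if $C$ is connected by unilateral moves (Theorem 10).
4. Both theorems of [11] are instances with $\kappa=1$, and the primal-dual degree equals the primal one (Section 3).

Apart from [11], the closest work concerns games without coupled constraints. For finite games, Govindan and Wilson [8] and DeMichelis and Germano [2] identified the index of an equilibrium component with a degree defined by the equilibrium graph. The latter paper shows that the index does not depend on the map used to compute it, and Pahl [13] treats products of polytopes. From this literature we take the idea of letting the equations depend continuously on the payoffs.

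Those results use the theorem of Kohlberg and Mertens [10] that the equilibrium graph is homeomorphic to the space of games. No such theorem holds for GNEs, which occur in persistent continua [4, 6]. Proposition 4 is our substitute for it.

Section 2 contains the general theory, and Section 3 applies it to the primal and primal-dual natural maps. Section 4 gives examples and Section 5 concludes. The Appendix contains the proofs of three geometric lemmas and the topological facts that we cite.

### 1.1 Background

**Assumption 1** *We have $N\ge2$, and $C$ is nonempty, closed and convex. Each $\varphi_i:\mathbb R^m\to\mathbb R$ is continuously differentiable and convex in $x_i$.*

This assumption holds throughout. We write $\operatorname{ri}$ and $\operatorname{aff}$ for the relative interior and the affine hull, and $\mathcal N(x;S)$ for the normal cone of a convex set $S$ at $x\in S$.

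For $q\in\mathbb R^m$, let $\mathcal G_q$ be the game with objectives $\varphi_i(x)+q_i^Tx_i$, and let $\mathrm{GNE}(q)$ be its set of GNEs. With $M(x):=\mathcal N(x;K(x))$,

$$x\in \mathrm{GNE}(q)\iff x\in C\ \text{ and }\ -F(x)-q\in M(x).\tag{1}$$

For a nonempty closed convex set $S$, the solutions of $\mathrm{VI}(S,F+q)$ are the zeros of the natural map [7]

$$\mathbf F^{\rm nat}_S(x;q):=x-\Pi_S(x-F(x)-q).$$

We use an averaging identity from [11]. If $x\in C$ and $y\in K(x)$, then

$$x+\tfrac1N(y-x)=\tfrac1N\textstyle\sum_i(y_i,x^{-i})\in C.\tag{2}$$

Let $O\subseteq\mathbb R^p$ be open and let $f:O\to\mathbb R^p$ be continuous with a compact zero set. We write $\deg(f,O)$ for the Brouwer degree of $f$ at $0$ on any open neighbourhood of the zero set with compact closure in $O$. This integer is additive over disjoint open sets and vanishes if $f$ has no zero. It is unchanged by homotopies whose zeros stay in a compact subset of $O$.

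## 2 The Degree of Generalized Nash and Variational Equilibria

Throughout this section, $U\subseteq\mathbb R^m$ is an open convex set that meets $C$. It is the region in which the equations are required to describe the GNEs, and it may be all of $\mathbb R^m$.

### 2.1 The properties of $K$ and of the equilibrium graph

A *move* from $x\in C$ is a point of $C$ of the form $(y_i,x^{-i})$. Moves are reversible. A vector $v$ belongs to $M(x)$ exactly when $v^T(z-x)\le0$ for every move $z$ from $x$.

**Definition 2.1 (Trap)** *A nonempty closed convex set $S\subseteq C$ is invariant if it contains every move from each of its points. A trap is an invariant face of $C$. Traps other than $C$ itself are proper, and their points are called trapped.*

For invariant $S$ we have

$$\mathcal N(x;S)\subseteq M(x)\qquad\forall x\in S,\tag{3}$$

so every solution of $\mathrm{VI}(S,F+q)$ is a GNE of $\mathcal G_q$.

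For $x\in C$, let $L(x)$ be the linear span of $K(x)-x$. The largest subspace contained in $M(x)$ is $L(x)^\perp$. Call $x$ *balanced* if $x\in\operatorname{ri}K(x)$. At a balanced point, $M(x)=L(x)^\perp$. At any other point, $M(x)\cap L(x)\neq\{0\}$, and so $M(x)$ is not a subspace.

The next three lemmas are proved in Appendices A.1–A.3.

**Lemma 1** *Let $x$ be balanced. Put $L=L(x)$ and $B=B(x):=C\cap(x+L)$, and let $E$ be the face of $C$ with $x\in\operatorname{ri}E$.*

1. *We have $x\in\operatorname{ri}B$, $\operatorname{aff}B=x+L$ and $B\subseteq E$.*
2. *We have $L(y)\subseteq L$ for all $y\in E$. Every $y\in\operatorname{ri}B$ is balanced and has $L(y)=L$.*
3. *The face $E$ is a trap. The sets $E_t:=\{y\in E\mid\operatorname{dist}(y,x+L)\le t\}$, $t\ge0$, are invariant, $E_0=B$, and $\Pi_{E_t}(z)$ is continuous in $(t,z)$.*

**Lemma 2** *A point $x\in C$ is not trapped if and only if finitely many successive moves lead from $x$ to $\operatorname{ri}C$. If any two points of $C$ are joined by finitely many moves, then $C$ has no proper trap. The converse holds when $C$ has nonempty interior.*

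Define

$$Y:=U\times\mathbb R^m,\qquad \Gamma:=\{(x,v)\in Y\mid x\in C,\ v\in M(x)\}.$$

By (1), $\Gamma$ is the graph of the GNE correspondence in the coordinates $v=-F(x)-q$. We will use the closed graph condition

**(CG)** *$\Gamma$ is closed in $Y$.*

Passing to the limit in the inequalities that define $M(x)$ shows that (CG) holds if the restriction of $K$ to $C$ is continuous. This is so for every polyhedral $C$ [15, Example 9.35]. We will also see that (CG) is automatic whenever the GNEs admit an exact continuous equation.

For $j=-1,0,\dots,m$, put

$$X_j:=\{x\in C\cap U\mid\dim L(x)\le j\},$$

and for $j\ge0$ let $\Sigma_j$ be the set of balanced points of $X_j\setminus X_{j-1}$. Let $P(x)$ be the matrix of the orthogonal projection onto $L(x)^\perp$.

**Lemma 3** *Under (CG), $X_j$ is closed in $U$, $P$ is continuous on $X_j\setminus X_{j-1}$, and $\Sigma_j$ is open in $X_j$.*

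Let $\mathcal B:=\{B(x)\mid x\in C\cap U\text{ balanced}\}$. For $B\in\mathcal B$, put

$$\Gamma_B:=\{(x,v)\in Y\mid x=\Pi_B(x+v)\}=\{(x,v)\mid x\in B\cap U,\ v\in\mathcal N(x;B)\}.$$

This set is closed in $Y$, and it lies in $\Gamma$ by (3) and Lemma 1. Minty's map $(x,v)\mapsto x+v$ [12] takes it homeomorphically onto the open set $\Pi_B^{-1}(U)\subseteq\mathbb R^m$. It is connected, because $B\cap U$ is convex and each $(x,v)$ is joined to $(x,0)$ by a segment in $\Gamma_B$.

The graph $\Gamma$ need not be a manifold, and its dimension may exceed $m$. Nevertheless, its $m$-dimensional cohomology is detected by the $m$-manifolds $\Gamma_B$. Below, $H_c^*$ is cohomology with compact supports, and (T1)–(T5) are the standard facts stated in Appendix A.4.

**Proposition 4** *Assume (CG), and let $A$ be an abelian group. If $\alpha\in H^m_c(\Gamma;A)$ restricts to zero on $\Gamma_B$ for every $B\in\mathcal B$, then $\alpha=0$.*

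**Proof :** Let $\Gamma_j$ and $W_j$ be the parts of $\Gamma$ lying over $X_j$ and $\Sigma_j$. By Lemma 3, $\Gamma_j$ is closed in $\Gamma$ and $W_j$ is open in $\Gamma_j$. Since $\Gamma_{-1}=\emptyset$ and $\Gamma_m=\Gamma$, it suffices to assume that $\alpha$ vanishes on $\Gamma_{j-1}$ and to prove that it vanishes on $\Gamma_j$.

*Step 1: Points that are not balanced contribute nothing.* Let $M$ be a closed convex cone that is not a subspace, and take $u\in\operatorname{ri}M$. Then $-u\notin M$, since otherwise $0\in\operatorname{ri}M$. Hence $h(w):=\min\{t\mid w+tu\in M\}$ is finite on $u^\perp\cap\operatorname{span}M$. It is convex, and therefore continuous. Thus $M=\{w+tu\mid t\ge h(w)\}$ is homeomorphic to a closed half-space, and $H^*_c(M;A)=0$ by (T2).

Put $R_j:=\Gamma_j\setminus W_j$. Every fibre of the projection $R_j\setminus\Gamma_{j-1}\to U$ is either empty or such a cone. By (T3), $H_c^*(R_j\setminus\Gamma_{j-1};A)=0$. By (T1), restriction from $R_j$ to $\Gamma_{j-1}$ is injective, so $\alpha$ vanishes on $R_j$. By (T1) again, $\alpha|_{\Gamma_j}$ is the extension by zero of some $\beta\in H^m_c(W_j;A)$.

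*Step 2: The balanced part splits into copies of $\mathbb R^m$.* Define $\pi:W_j\to\mathbb R^{m\times m}\times\mathbb R^m$ by $\pi(x,v)=(P(x),P(x)x)$. This map is continuous by Lemma 3. Two points have the same image exactly when their affine spaces $x+L(x)$ agree. Fix $(x,v)\in W_j$, and put $B=B(x)$ and $L=L(x)$. We claim that

$$\pi^{-1}(\pi(x,v))=(U\cap\operatorname{ri}B)\times L^\perp=W_j\cap\Gamma_B.\tag{4}$$

By Lemma 1(2), the middle set is contained in the other two. If $(y,w)$ is in the first set, then $y$ is balanced and $B(y)=B$. So $y\in\operatorname{ri}B$ by Lemma 1(1), and $w\in M(y)=L^\perp$. If $(y,w)$ is in the third set, then $L(y)\subseteq L$ by Lemma 1(2), and both spaces have dimension $j$. So $y+L(y)=x+L$, and $(y,w)$ is in the first set. This proves (4). In particular, every nonempty fibre of $\pi$ is homeomorphic to $\mathbb R^m$.

*Step 3: $\beta=0$.* By Lemma 1(2), $\Gamma_B$ is a closed subset of $\Gamma_j$. By the naturality in (T1), $\alpha|_{\Gamma_B}$ is the extension by zero of $\beta|_{W_j\cap\Gamma_B}$. By (4), $W_j\cap\Gamma_B$ is a nonempty connected open subset of $\Gamma_B$, so this extension map is an isomorphism by (T2). Since $\alpha|_{\Gamma_B}=0$, the class $\beta$ vanishes on every fibre of $\pi$. These fibres have no compactly supported cohomology in degrees below $m$, so (T3) gives $\beta=0$. ∎

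### 2.2 Decomposition of the degree

We now specify the equations to which the theory applies.

**Definition 2.2 (Reformulation)** *A reformulation on $U$ is a continuous map $\Phi:U\times\mathbb R^k\times\mathbb R^m\to\mathbb R^{m+k}$, with $k\ge0$, that has the following properties.*

**(E1)** *If $\Phi(x,\lambda;q)=0$, then $x\in\mathrm{GNE}(q)$.*

**(E2)** *The zeros of $\Phi$ with $(x,q)$ in any given compact subset of $U\times\mathbb R^m$ form a bounded set.*

*It is exact if for every $q$ and every $x\in\mathrm{GNE}(q)\cap U$ there is a $\lambda$ with $\Phi(x,\lambda;q)=0$.*

Nothing is assumed about the values of $\Phi$ away from its zeros. For an invariant set $S$, the map $\mathbf F^{\rm nat}_S$ is a reformulation with $k=0$, usually not an exact one.

A pair $(q,\Omega)$ is *admissible* if $\Omega\subseteq U$ is open and $\mathrm{GNE}(q)\cap\Omega$ is compact. This is our form of the requirement in [11] that no GNE lie on $\partial\Omega$. For admissible pairs, (E1) and (E2) allow us to define

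$$d_\Phi(q,\Omega):=\deg\big(\Phi(\cdot,\cdot\,;q),\,\Omega\times\mathbb R^k\big),\qquad d_S(q,\Omega):=\deg\big(\mathbf F^{\rm nat}_S(\cdot\,;q),\,\Omega\big).$$

Thus $d_C$ is the degree of the VE.

Assume (CG), and let $H:=H_m(Y,Y\setminus\Gamma)$, with integer singular homology. Suppose $O\subseteq\mathbb R^m$ is open, $s:O\to Y$ is continuous, and $Z=s^{-1}(\Gamma)$ is compact. Then $s$ defines a class $[s]:=s_*(o_Z)\in H$, where $o_Z$ is the fundamental class of (T5).

**Lemma 5** *Assume (CG). Let $\Phi$ be a reformulation, and put $\Psi((x,v),\lambda):=\Phi(x,\lambda;-F(x)-v)$. There is a homomorphism $I_\Phi:H\to\mathbb Z$ such that, for every $s$ as above,*

$$I_\Phi[s]=\deg\big((z,\lambda)\mapsto\Psi(s(z),\lambda),\ O\times\mathbb R^k\big).$$

**Proof :** If $k=0$, take the homomorphism induced by $\Psi:(Y,Y\setminus\Gamma)\to(\mathbb R^m,\mathbb R^m\setminus\{0\})$ and use (T5).

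Let $k>0$. By (E2) and a partition of unity, there is a continuous $\rho:Y\to[1,\infty)$ such that $\|\lambda\|\le\rho(y)$ whenever $\Psi(y,\lambda)=0$. The zeros of $\hat\Psi(y,\lambda):=\Psi(y,\rho(y)\lambda)$ lie in $\Gamma\times D$, where $D$ is the closed unit ball of $\mathbb R^k$. Define $I_\Phi$ by

$$\hat\Psi_*(\alpha\times o_D)=I_\Phi(\alpha)\,o_{\{0\}}.$$

By (T5) and the naturality of the cross product, $I_\Phi[s]$ is the degree of $\hat\Psi(s(z),\lambda)$. The zeros of the homotopy $\Psi\big(s(z),(1-t+t\rho(s(z)))\lambda\big)$ satisfy $z\in Z$ and $\|\lambda\|\le\max_Z\rho\circ s$. The claim follows from homotopy invariance. ∎

For invariant $S$, write $I_S$ for the homomorphism belonging to $\mathbf F_S^{\rm nat}$. It is induced by $\Psi_S(x,v):=x-\Pi_S(x+v)$. The following theorem is our main result.

**Theorem 6** *Let $\Phi$ be a reformulation on $U$. Suppose that $\Phi$ is exact or, more generally, that (CG) holds.*

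*(a) For every finite set of admissible pairs, there are finitely many traps $E$ meeting $U$ and integers $\kappa_E$ such that, for all pairs in the set,*

$$d_\Phi(q,\Omega)=\sum_E\kappa_E\,d_E(q,\Omega).\tag{5}$$

*(b) If only finitely many traps meet $U$, as happens when $C$ is polyhedral, then one choice of the $\kappa_E$ makes (5) hold for all admissible pairs.*

*(c) There is an integer $\kappa$ such that*

$$d_\Phi(q,\Omega)=\kappa\,d_C(q,\Omega)\tag{6}$$

*for every admissible pair for which $\mathrm{GNE}(q)\cap\Omega$ contains no trapped point. If $a\in U\cap\operatorname{int}C$, this holds with*

$$\kappa=\deg\big((q,\lambda)\mapsto\Phi(a,\lambda;q),\ \mathbb R^{m+k}\big).\tag{7}$$

**Proof :** We first check that exactness implies (CG). Let $(x^n,v^n)\in\Gamma$ converge to $(x,v)\in Y$. Choose $\lambda^n$ with $\Phi(x^n,\lambda^n;-F(x^n)-v^n)=0$. By (E2), the $\lambda^n$ have a cluster point. Continuity and (E1) then give $(x,v)\in\Gamma$.

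Let $\mathcal T$ be the set of traps meeting $U$.

*Step 1: For every $B\in\mathcal B$ there is $E\in\mathcal T$ with $I_B=I_E$.* Take $E$ and $E_t$ from Lemma 1. By (3), the maps $\Psi_{E_t}$ form a homotopy of maps of pairs $(Y,Y\setminus\Gamma)\to(\mathbb R^m,\mathbb R^m\setminus\{0\})$. So $I_B=I_{E_t}$ for all $t\geq 0$. Any $\alpha\in H$ is represented by a relative cycle with compact support. For large $t$, we have $\Pi_E(x+v)\in E_t$ on this support, and hence $\Psi_{E_t}=\Psi_E$ there. Therefore $I_B(\alpha)=I_E(\alpha)$.

*Step 2: If $\alpha\in H$ and an integer $\nu\ge2$ divides $I_E(\alpha)$ for all $E\in\mathcal T$, then $\alpha\in\nu H$.* Fix $B\in\mathcal B$. The zero set of $\Psi_B$ is $\Gamma_B$, so $I_B$ factors as

$$H\longrightarrow H_m(Y,Y\setminus\Gamma_B)\xrightarrow{\ (\Psi_B)_*\ }\mathbb Z .$$

By (T4) and (T2), the middle group is isomorphic to $H_c^m(\Gamma_B;\mathbb Z)\cong\mathbb Z$. The second arrow is onto. Indeed, for $b\in B\cap U$, the map $x\mapsto\Psi_B(x,b-x)=x-b$ has degree one on $U$. Hence that arrow is an isomorphism.

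Use (T4) to regard $\alpha$ as an element of $H_c^m(\Gamma;\mathbb Z)$. By Step 1, $\nu$ divides $I_B(\alpha)$, so $\alpha|_{\Gamma_B}$ is divisible by $\nu$. Thus the reduction of $\alpha$ modulo $\nu$ vanishes on every $\Gamma_B$. By Proposition 4 with $A=\mathbb Z/\nu$, this reduction is zero. The coefficient sequence in (T1) gives $\alpha\in\nu H$.

*Step 3: On any finite set $\{\alpha_1,\dots,\alpha_p\}\subseteq H$, $I_\Phi$ agrees with a finite integer combination of the $I_E$, $E\in\mathcal T$.* Let $V\subseteq\mathbb Z^p$ be the subgroup generated by the vectors $(I_E(\alpha_l))_{l}$, $E\in\mathcal T$. Suppose that $w:=(I_\Phi(\alpha_l))_l$ is not in $V$.

Since $\mathbb Z^p/V$ is a finite direct sum of cyclic groups, some homomorphism $\mathbb Z^p\to\mathbb Z/\nu$, with $\nu\ge2$, vanishes on $V$ but not at $w$. Write it as $z\mapsto\sum_l c_lz_l \bmod\nu$ with integers $c_l$, and put $\alpha=\sum_lc_l\alpha_l$. Then $\nu$ divides every $I_E(\alpha)$ but does not divide $I_\Phi(\alpha)$. This contradicts Step 2.

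*Step 4: Uniform coefficients.* Let $\mathcal E\subseteq\mathcal T$ be finite, and put

$$H_{\mathcal E}:=\{\alpha\in H\mid I_E(\alpha)=0\ \ \forall E\in\mathcal T\setminus\mathcal E\}.$$

Choose $\alpha_1,\dots,\alpha_p\in H_{\mathcal E}$ whose images generate the image of $H_{\mathcal E}$ under $(I_E)_{E\in\mathcal E}$. By Step 3, there are integers $\kappa_E$ such that

$$I_\Phi=\sum_{E\in\mathcal E}\kappa_EI_E\tag{8}$$

at each $\alpha_l$. Any $\alpha\in H_{\mathcal E}$ is an integer combination of the $\alpha_l$ plus a class $\alpha'$ on which every $I_E$, $E\in\mathcal T$, vanishes. Step 3 applied to $\{\alpha'\}$ gives $I_\Phi(\alpha')=0$. So (8) holds on all of $H_{\mathcal E}$.

*Step 5: Conclusion.* For an admissible pair, define $s:\Omega\to Y$ by $s(x)=(x,-F(x)-q)$. Then $s^{-1}(\Gamma)=\mathrm{GNE}(q)\cap\Omega$. Lemma 5 gives $I_\Phi[s]=d_\Phi(q,\Omega)$ and $I_E[s]=d_E(q,\Omega)$. Thus (a) follows from Step 3, and (b) follows from Step 4 with $\mathcal E=\mathcal T$.

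If no GNE in $\Omega$ is trapped, then $d_E(q,\Omega)=0$ for every proper trap $E$. So (6) follows from Step 4 with $\mathcal E=\{C\}$ and $\kappa=\kappa_C$.

Finally, let $a\in U\cap\operatorname{int}C$, and define $s_a:\mathbb R^m\to Y$ by $s_a(q)=(a,-F(a)-q)$. Since $M(a)=\{0\}$, the set $s_a^{-1}(\Gamma)$ is the single point $-F(a)$. No proper face contains $a$, so $[s_a]\in H_{\{C\}}$. Near $q=-F(a)$ we have $\Psi_C(s_a(q))=F(a)+q$, so $I_C[s_a]=1$. Evaluating (8) at $[s_a]$ gives (7). ∎

The next corollary extends the sufficient condition of [11, Theorem 9] from the natural map to all reformulations.

**Corollary 7** *Under the hypotheses of Theorem 6, suppose $d_\Phi(q,\Omega)\ne0$ for an admissible pair. Then $\Omega$ contains a solution of $\mathrm{VI}(E,F+q)$ for some trap $E$. If no GNE of $\mathcal G_q$ in $\Omega$ is trapped, then $\Omega$ contains a VE of $\mathcal G_q$.*

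**Proof :** By (5), $d_E(q,\Omega)\neq0$ for some trap $E$, so $\mathbf F_E^{\rm nat}(\cdot\,;q)$ has a zero in $\Omega$. This zero is a GNE lying in $E$. If it is not trapped, then $E=C$. ∎

### 2.3 Identification of the constraints with a single degree

We now show that the terms contributed by proper traps cannot be omitted. In this subsection $U=\mathbb R^m$, and *$K$ is continuous on $C$* means that its restriction to $C$ is continuous.

We first need one exact reformulation defined on the whole space. Put

$$\mathbf R(x;q):=x-\Pi_{K(p)}\big(p-F(p)-q\big),\qquad p:=\Pi_C(x).$$

On $C$ this is the natural map used in [11]. The next proof adapts the homotopy of [11, Theorem 8].

**Proposition 8** *If $K$ is continuous on $C$, then $\mathbf R$ is an exact reformulation, and $d_{\mathbf R}=d_C$ on all admissible pairs.*

**Proof :** The map $\mathbf R$ is continuous [15, Proposition 4.9] and vanishes at every GNE. Put $g=F(p)+q$, $y^K=\Pi_{K(p)}(p-g)$ and $y^C=\Pi_C(p-g)$. Suppose that $x=ty^K+(1-t)y^C$ for some $t\in[0,1]$.

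The vector $x-p$ lies in $\mathcal N(p;C)$. So it has a nonpositive inner product with $y^C-p$ and, by (2), with $y^K-p$. It is also a convex combination of these two vectors, and hence $x=p$. Since $p\in C\cap K(p)$, the projection inequality gives

$$0=g^T(p-x)\ \ge\ t\|p-y^K\|^2+(1-t)\|p-y^C\|^2 .$$

Thus $p=y^K$ or $p=y^C$, and in either case $x\in\mathrm{GNE}(q)$.

The case $t=1$ proves (E1). Homotopy invariance shows that $d_{\mathbf R}(q,\Omega)$ is the degree of $x\mapsto x-y^C$. Now replace $p$ by $p+t(x-p)$ in the formula for $y^C$. This gives a homotopy to $\mathbf F_C^{\rm nat}(\cdot\,;q)$. Its zeros lie in $C$, where $p=x$, so they are the VEs for every $t$. ∎

**Proposition 9** *If $K$ is continuous on $C$, then every finite integer combination $\sum_E\kappa_Ed_E$ over traps equals $d_\Phi$ for some exact reformulation $\Phi$ on $\mathbb R^m$. For polyhedral $C$, these combinations are precisely the degree functions of the exact reformulations on $\mathbb R^m$.*

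**Proof :** Let $\Phi_1,\dots,\Phi_r$ be reformulations with $k=0$. Put $g(\lambda)=\prod_{j=1}^r(\lambda-j)$, and let $\ell_1,\dots,\ell_r$ be the Lagrange interpolation polynomials for the nodes $1,\dots,r$. Define

$$\Phi(x,\lambda;q):=\Big(\sum_j\ell_j(\lambda)\Phi_j(x;q),\ g(\lambda)\Big).$$

Its zeros are the points $(x,j)$ with $\Phi_j(x;q)=0$, so it is a reformulation.

On $|\lambda-j|<\frac12$, replacing $\lambda$ by $j+t(\lambda-j)$ in the first component leaves the zeros unchanged and deforms $\Phi$ to $(\Phi_j,g)$. Hence

$$d_\Phi=\sum_j\operatorname{sgn}g'(j)\,d_{\Phi_j}.$$

Negating one coordinate of $\Phi_j$ reverses the sign of its term and preserves its zeros.

Now take $|\kappa_E|$ copies of each $\mathbf F^{\rm nat}_E$, with signs chosen to give $\kappa_Ed_E$. Add two copies of $\mathbf R$, with signs chosen so that their terms cancel. These two copies make $\Phi$ exact. The last assertion follows from Theorem 6(b). ∎

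**Theorem 10** *Let $C$ be compact with nonempty interior, and let $K$ be continuous on $C$. The following are equivalent, where games range over all objectives satisfying Assumption 1.*

*(i) Any two points of $C$ are joined by finitely many moves.*

*(ii) $C$ has no proper trap.*

*(iii) For every game and every exact reformulation $\Phi$ on $\mathbb R^m$, the function $d_\Phi$ is an integer multiple of $d_C$.*

*(iv) For every game, every exact reformulation $\Phi$ on $\mathbb R^m$ and every admissible pair with $d_\Phi(q,\Omega)\neq0$, the set $\Omega$ contains a VE of $\mathcal G_q$.*

*(v) For every game and every continuous selection $\sigma(q)\in\mathrm{GNE}(q)$, $q\in\mathbb R^m$, the connected component of $\sigma(q)$ in $\mathrm{GNE}(q)$ contains a VE of $\mathcal G_q$ for each $q$.*

**Proof :** Lemma 2 gives (i) ⇔ (ii), and Theorem 6(c) gives (ii) ⇒ (iii). The implication (iii) ⇒ (iv) is immediate.

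Assume (ii), and suppose that (v) fails at some $q$. The set $\mathrm{GNE}(q)$ is compact by (CG), and the VEs form a compact subset of it. In a compact metric space, a component is the intersection of the open-and-closed sets containing it. So some open-and-closed subset $Z$ of $\mathrm{GNE}(q)$ contains $\sigma(q)$ and no VE. Put $\Omega=\mathbb R^m\setminus(\mathrm{GNE}(q)\setminus Z)$. The reformulation $x-\sigma(q)$ has degree one on this admissible pair, contradicting Corollary 7. Hence (ii) ⇒ (v).

Finally, suppose that $E$ is a proper trap. We show that both (iv) and (v) fail. Take $\varphi_i=\frac12\|x_i\|^2$, so that $\mathbf F^{\rm nat}_E(x;q)=x-\Pi_E(-q)$, and fix $a\in\operatorname{int}C$. In $\mathcal G_{-a}$, the point $a$ is the only VE and the only GNE in $\operatorname{int}C$.

With $\Omega=\mathbb R^m\setminus\{a\}$, the pair $(-a,\Omega)$ is therefore admissible, and $\Omega$ contains no VE. Since $E\subseteq\partial C$, we have $d_E(-a,\Omega)=1$. Proposition 9 supplies an exact $\Phi$ with $d_\Phi=d_E$, so (iv) fails. The selection $\sigma(q)=\Pi_E(-q)$ violates (v) at $q=-a$. ∎

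## 3 Primal and Primal-dual Degrees

Formula (7) reduces the comparison of degrees to a computation at one interior point. We carry it out for the maps of [11].

### 3.1 The primal natural map

**Corollary 11** ([11, Theorem 8]) *Suppose $C$ has nonempty interior, and let $U=\operatorname{int}\operatorname{dom}K$. Then $\Phi(x;q)=x-\Pi_{K(x)}(x-F(x)-q)$ satisfies $d_\Phi=d_C$ on all admissible pairs.*

**Proof :** The graph of $K$ is closed and convex. So $U$ is convex and $K$ is continuous on $U$ [15, Theorem 5.9(b)]. Thus $\Phi$ is an exact reformulation on $U$.

If $x\in C\cap U$, then $x^{-1}$ is interior to the projection of $C$ onto the coordinates of players $2,\dots,N$. By [14, Theorem 6.6], it is the projection of a point of $\operatorname{int}C$. So player 1 can move into $\operatorname{int}C$, and $x$ is not trapped.

For $a\in\operatorname{int}C\subseteq U$, the map $\Phi(a;\cdot)$ equals $F(a)+q$ near its only zero. Hence $\kappa=1$ in Theorem 6(c). ∎

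### 3.2 The primal-dual natural maps

Let $C=\{x\mid x\ge0,\ c(x)\ge0\}$, where $c:\mathbb R^m\to\mathbb R^n$ has concave, continuously differentiable components. Let $\nabla_ic(x)$ be the $m_i\times n$ matrix of gradients with respect to $x_i$, and write $\Lambda=(\lambda_1,\dots,\lambda_N)\in\mathbb R^{nN}$. Put $w_i:=\nabla_{x_i}\varphi_i(x)+q_i-\nabla_ic(x)\lambda_i$. With componentwise minima, the maps of [11] are

$$\begin{aligned}\mathbf G^{\rm nat}(x,\Lambda;q)&=\big(\min(x,w),\ \min(\lambda_1,c(x)),\dots,\min(\lambda_N,c(x))\big),\\ \mathbf J^{\rm nat}(x,\Lambda;q)&=\big(\min(x,w),\ \min(\lambda_1,c(x)),\ \lambda_2-\lambda_1,\dots,\lambda_N-\lambda_1\big).\end{aligned}$$

The zeros of $\mathbf G^{\rm nat}$ are the joint KKT points of the players. The zeros of $\mathbf J^{\rm nat}$ are those among them with equal multipliers.

The first equality below is [11, Theorem 16]. The second supplies the link with the primal degree. No constraint qualification is assumed.

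**Theorem 12** *Fix $q$. Let $O\subseteq\mathbb R^{m+nN}$ be open and bounded, with no zero of $\mathbf G^{\rm nat}(\cdot,\cdot\,;q)$ on $\partial O$. Let $Z$ be the set of $x$-components of the zeros in $O$. There is an open set $\Omega\subseteq\mathbb R^m$ with $\mathrm{GNE}(q)\cap\Omega=Z$, and for every such $\Omega$,*

$$\deg\big(\mathbf G^{\rm nat}(\cdot,\cdot\,;q),O\big)=\deg\big(\mathbf J^{\rm nat}(\cdot,\cdot\,;q),O\big)=\deg\big(\mathbf F_C^{\rm nat}(\cdot\,;q),\Omega\big).$$

**Proof :** The set $Z$ is compact. By excision it suffices to treat one $\Omega$, and we may assume $Z\ne\emptyset$. Define the open convex set

$$U:=\{x\mid\text{for each $i$ there is $y_i>0$ with }c(y_i,x^{-i})>0\}.$$

*Step 1: $Z\subseteq U$.* Let $x\in Z$. The zeros of $\mathbf G^{\rm nat}$ with first component $x$ form a convex set that meets $O$ and misses $\partial O$. So this set lies in $O$ and is bounded.

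Suppose the condition defining $U$ fails for player $i$. By the theorem of the alternative [14, Theorem 21.1] and continuity, there is a nonzero $\mu\ge0$ with $\mu^Tc(y_i,x^{-i})\le0$ for all $y_i\ge0$. Then $\mu^Tc(x)=0$, and $x_i$ maximizes $\mu^Tc(\cdot,x^{-i})$ over the nonnegative orthant. Hence $0\le x_i\perp-\nabla_ic(x)\mu\ge0$. It follows that $\lambda_i$ can be replaced by $\lambda_i+t\mu$ for every $t\ge0$, which contradicts boundedness.

*Step 2: Both maps are reformulations on $U$, and $\mathbf G^{\rm nat}$ is exact.* The KKT conditions are sufficient by convexity. On $U$ they are also necessary, by Slater's condition.

To verify (E2), fix $\bar x\in U$. There are $y_i>0$ and $\delta>0$ such that every component of $c(y_i,x^{-i})$ is at least $\delta$ for all $x$ near $\bar x$. At a zero of $\mathbf G^{\rm nat}$ we have $w_i^T(y_i-x_i)\ge0$ and $\lambda_i^Tc(x)=0$. Concavity therefore gives

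$$(\nabla_{x_i}\varphi_i(x)+q_i)^T(y_i-x_i)\ \ge\ \lambda_i^T\big(c(y_i,x^{-i})-c(x)\big)\ \ge\ \delta\|\lambda_i\|_1 .$$

So $\Lambda$ is bounded locally in $(x,q)$. Since $\mathbf G^{\rm nat}$ is exact, (CG) holds, and Theorem 6 applies to both maps.

*Step 3: No point of $C\cap U$ is trapped, and $\kappa=1$.* Let $x\in C\cap U$, with $y_i$ as in the definition of $U$. Any trap containing $x$ contains the moves $(y_i,x^{-i})$, and hence their average $a$. Since $a>0$ and $c(a)>0$, we have $a\in U\cap\operatorname{int}C$. So the trap is $C$.

With $x=a$ fixed, each of the two maps has the single zero $(q,\Lambda)=(-F(a),0)$. Near it, each map is affine in $(q,\Lambda)$ with a block triangular matrix of determinant one. By (7), $\kappa=1$ for both.

*Step 4: Conclusion.* Let $Z'$ be the set of $x\in U$ for which $\mathbf G^{\rm nat}(\cdot,\cdot\,;q)$ has a zero $(x,\Lambda)\notin O$. It is closed in $U$ by (E2), and it is disjoint from $Z$ by Step 1. Put $\Omega=U\setminus Z'$. By exactness, $\mathrm{GNE}(q)\cap\Omega=Z$. Each of the two maps has the same zeros in $O$ as in $\Omega\times\mathbb R^{nN}$. Excision and Theorem 6(c) complete the proof. ∎

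## 4 Some examples of shared constraints

**Example 2. Constraints without proper traps:** By Lemma 2, each of the following has no proper trap.

- A Cartesian product of sets of the individual players.
- A set $C\subseteq\mathbb R^m_+$ such that $0\le y\le x\in C$ implies $y\in C$. The players can move to the origin one at a time.
- A set such that $y\ge x\in C$ implies $y\in C$. Any two points are joined through their componentwise maximum.
- A set with nonempty interior and a unique supporting hyperplane at each boundary point. At every boundary point, some signed coordinate direction enters the interior.

On these sets, (6) holds for every exact reformulation and every admissible pair. □

**Example 3. Capacity and demand constraints:** Let $C$ be $\{x\ge0\mid Ax\le b\}$ or $\{x\ge0\mid Ax\ge b\}$, where the matrix $A$ is nonnegative. The second form includes the power market constraint of [11, Section 4]. These sets are polyhedral and have no proper trap. So Corollary 7 yields a VE from any reformulation of nonzero degree, even when equilibria have zero coordinates. We note two consequences.

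First, let $T(x;q)$ be any continuous update rule on $\mathbb R^m\times\mathbb R^m$ whose fixed points in $x$ are exactly the GNEs of $\mathcal G_q$. If $T(\cdot\,;0)$ maps a closed ball into its interior, then $x-T(x;0)$ has degree one there. So the ball contains a VE, although the rule need not involve multipliers at all.

Second, suppose some GNE can be selected continuously in $q\in\mathbb R^m$, say $\sigma(q)$. Then $\mathcal G_q$ has a VE whenever $\mathrm{GNE}(q)$ is bounded. To see this, apply Corollary 7 to $x-\sigma(q)$ with $\Omega=\mathbb R^m$. □

**Example 4. An exact equation of degree one and no VE:** Return to Example 1, where $\{0\}$ is a proper trap. Identify $\mathbb R^2$ with the complex plane and put $\Phi(x;q)=x\cdot\mathbf R(x;q)$, using complex multiplication. The origin is a GNE for every $q$, so $\Phi$ has the same zeros as $\mathbf R$ and is exact. Winding numbers add under multiplication, and so Proposition 8 gives

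$$d_\Phi=d_{\{0\}}+d_C.$$

For $\varphi_i=-x_i$ there is no VE, so $d_C(0,\mathbb R^2)=0$. Nevertheless, $d_\Phi(0,\mathbb R^2)=1$. □

## 5 Conclusions

The degree equivalence found by Kulkarni and Shanbhag extends, up to a constant factor, to every exact reformulation in the sense of Definition 2.2, as long as the equilibria concerned are not trapped. In general, the variational inequalities on the traps account for the whole degree. For polyhedral constraints this gives a complete list of the degree functions of exact reformulations on $\mathbb R^m$.

Three restrictions remain. As in [11], the GNEs in the region under study must form a compact set. When there are infinitely many traps, the coefficients in (5) may depend on the finite set of admissible pairs. For reformulations that are not exact, we assume (CG) and have not determined whether it can be dropped.

## A Appendix

We use the following properties of faces [14, Section 18]. Each point of $C$ lies in the relative interior of exactly one face. Every face $E$ is closed and equals $C\cap\operatorname{aff}E$. A face that meets the relative interior of a convex subset of $C$ contains that subset.

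We also need one observation. Let $E$ be a face, $y\in E$ and $z\in\operatorname{ri}E$. Then $z=\theta y+(1-\theta)y'$ for some $y'\in E$ and $\theta\in(0,1)$. If $y+h$ is a move from $y$, then $z+\theta h=\theta(y+h)+(1-\theta)y'$ is a move from $z$. Hence

$$\theta\,(K(y)-y)\subseteq K(z)-z.\tag{9}$$

### A.1 Proof of Lemma 1

1. By (2), $B$ contains $x+\frac1N(K(x)-x)$, which is a neighbourhood of $x$ in $x+L$. So $\operatorname{aff}B=x+L$ and $x\in\operatorname{ri}B$. Since $x\in E$, we get $B\subseteq E$.

2. The inclusion $L(y)\subseteq L$ is (9) with $z=x$. A point $y\in\operatorname{ri}B$ either equals $x$ or lies strictly between $x$ and another point of $B$, so $y\in\operatorname{ri}E$. Applying (9) to the pair $(x,y)$ gives $\theta(K(x)-x)\subseteq K(y)-y\subseteq L$. Thus $y$ is balanced and $L(y)=L$.

3. By part 1, $L$ is parallel to $\operatorname{aff}E$. By part 2, a move from $y\in E$ lies in $C\cap(y+L)\subseteq C\cap\operatorname{aff}E=E$, and it has the same distance from $x+L$ as $y$. So $E$ and all the $E_t$ are invariant. Part 1 also gives $E_0=B$.

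   Let $t_n\to t$. Limits of points of $E_{t_n}$ lie in $E_t$. If $t>0$, each $y\in E_t$ is the limit of the points $x+\min(1,t_n/t)(y-x)\in E_{t_n}$. If $t=0$, then $E_t\subseteq E_{t_n}$. So $E_{t_n}\to E_t$, and the projections converge pointwise [15, Proposition 4.9]. They are nonexpansive, which gives joint continuity. ∎

### A.2 Proof of Lemma 2

Moves cannot leave a trap, and a proper face misses $\operatorname{ri}C$. This proves the "if" part of the first assertion, and also the second assertion.

Now let $x$ not be trapped, with $x\in\operatorname{ri}E$ for a face $E\ne C$. Then $E$ is not a trap, so there are $y\in E$ and a move $y+h\notin E$. The vector $h$ is not parallel to $\operatorname{aff}E$. By the observation above, $x+\theta h$ is a move from $x$ for some $\theta>0$, and so is $x':=x+\frac\theta2h$.

The face $E'$ with $x'\in\operatorname{ri}E'$ contains $x$ and $x+\theta h$. So it contains $E$ and has larger dimension. Every face containing $x'$ contains $x$, so $x'$ is not trapped. Repeating this step, we reach $\operatorname{ri}C$ after at most $m$ moves.

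Finally, suppose $C$ has nonempty interior and no proper trap. Then every point can be moved into $\operatorname{int}C$. Any two points of an open box contained in $C$ are joined by $N$ moves. Since $\operatorname{int}C$ is connected, any two of its points are joined by finitely many moves. ∎

### A.3 Proof of Lemma 3

Let $x^n\to x$ in $C\cap U$, and pass to a subsequence along which $P(x^n)$ converges to an orthogonal projection $\bar P$. For every $w$ we have $P(x^n)w\in M(x^n)$, so $\bar Pw\in M(x)$ by (CG). The range of $\bar P$ is thus a subspace of $M(x)$, and hence of $L(x)^\perp$.

Taking traces shows that $\operatorname{rank}\bar P=m-\dim L(x^n)$ for large $n$. Therefore $\dim L(x)\le\dim L(x^n)$ for large $n$, and if these dimensions are equal then $\bar P=P(x)$. Since $C\cap U$ is closed in $U$, this proves the first two assertions.

Suppose $x\in\Sigma_j$ is a limit of points $x^n\in X_j\setminus\Sigma_j$. Since $X_{j-1}$ is closed, we may assume that $\dim L(x^n)=j$, so that $x^n$ is not balanced. Choose unit vectors $v^n\in M(x^n)\cap L(x^n)$. By (CG) and the continuity of $P$, any cluster point is a unit vector in $M(x)\cap L(x)=\{0\}$, which is impossible. ∎

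### A.4 Cohomology and degree

All spaces below are locally compact and metrizable. We write $H^*_c$ for sheaf (equivalently, Čech) cohomology with compact supports and coefficients in an abelian group $A$. For (T1)–(T3) see [9, Chapters III and VII] or [1, Chapters II and IV]. For (T4) and (T5) see [3, Sections IV.5, VIII.2, VIII.4 and VIII.7].

**(T1)** If $O$ is open in $S$, then extension by zero and restriction give an exact sequence
$$H_c^p(O;A)\to H_c^p(S;A)\to H_c^p(S\setminus O;A).$$
For an integer $\nu\ge2$, the coefficient sequence
$$H^p_c(S;\mathbb Z)\xrightarrow{\ \nu\ }H_c^p(S;\mathbb Z)\to H_c^p(S;\mathbb Z/\nu)$$
is exact. Both sequences are natural under restriction to closed subsets of $S$.

**(T2)** The group $H_c^p(\mathbb R^m;A)$ is $A$ for $p=m$ and zero otherwise. A closed half-space has $H_c^*=0$. If $O'\subseteq O$ are nonempty connected open subsets of $\mathbb R^m$, then extension by zero $H_c^m(O';A)\to H_c^m(O;A)$ is an isomorphism.

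**(T3)** Let $f:S\to T$ be continuous, and suppose that $H_c^j(f^{-1}(t);A)=0$ for all $t\in T$ and all $j<p$. Then restriction
$$H^p_c(S;A)\to\prod_{t\in T}H_c^p(f^{-1}(t);A)$$
is injective. In particular, if every fibre has $H_c^*=0$, then so does $S$. Indeed, by proper base change the stalk of $R^jf_!A$ at $t$ is $H^j_c(f^{-1}(t);A)$. The Leray spectral sequence then identifies $H_c^p(S;A)$ with the compactly supported sections of $R^pf_!A$, and a section is determined by its germs.

**(T4)** (Poincaré–Alexander duality.) If $S$ is closed in an open set $Y\subseteq\mathbb R^{2m}$, then $H_m(Y,Y\setminus S)\cong H_c^m(S;\mathbb Z)$. For closed $S'\subseteq S$, the map $H_m(Y,Y\setminus S)\to H_m(Y,Y\setminus S')$ corresponds to restriction.

**(T5)** A compact subset $Z$ of an open set $O\subseteq\mathbb R^p$ has a fundamental class $o_Z\in H_p(O,O\setminus Z)$. With product orientations, $o_Z\times o_{Z'}=o_{Z\times Z'}$. The class $o_{\{0\}}$ generates $H_p(\mathbb R^p,\mathbb R^p\setminus\{0\})\cong\mathbb Z$. If $f:O\to\mathbb R^p$ is continuous and all its zeros lie in $Z$, then $f_*(o_Z)=\deg(f,O)\,o_{\{0\}}$.
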